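\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}_c}
\newcommand{\T}{\mathcal{T}_c}
\newcommand{\ii}{\mathrm{i}}

\title{Powers of the $c$-Gaussian: sharp thresholds for infinite divisibility at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $c$-convolution of Mergny and Potters interpolates between the classical and the free convolution. They asked whether the square of the $c$-Gaussian generates positive measures linking the gamma and Mar\v{c}enko-Pastur distributions. For every $0<c<\infty$ we construct this semigroup explicitly and determine how far the construction extends to other positive powers and to shifts. If $X$ is $c$-Gaussian and $r>0$, then $|X|^r$ is $c$-infinitely divisible exactly when $r\ge2$, and $(X+h)^2$ is so exactly when $|h|$ is at most an explicit constant. The first statement comes from a general theorem: the distributions on $\R_+$ whose Markov-Krein transform is a generalized gamma convolution are closed under all powers $r\geq1$. In contrast, for each such $c$ there are a symmetric and a non-negative $c$-infinitely divisible distribution whose squares are not $c$-infinitely divisible.
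\end{abstract}

\section{Introduction}

The square of a Gaussian variable is infinitely divisible, and its convolution powers are gamma distributions. In free probability, the square of a semi-circular variable generates the Mar\v{c}enko-Pastur distributions in the same way. The analogy persists for higher powers, but it breaks down when the variable is shifted or replaced by another symmetric infinitely divisible one, see Table~\ref{tab}.

\begin{table}[htb]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Infinitely divisible? & Classical & $0<c<\infty$ (this note) & Free\\
\hline
$X^2$ & yes & yes & yes\\
$|X|^r$, $r>0$ & iff $r\ge2$ \cite{B92} & iff $r\geq2$ & if $r\ge2$ \cite{H}\\
$(X+h)^2$ & for all $h$ & iff $|h|\le h_c$ & iff $h=0$ \cite{Ei}\\
$Z^2$ & not always & not always & always \cite{AHS}\\
\hline
\end{tabular}
\caption{\label{tab} In each column, $X$ has the central limit distribution and $Z$ is any symmetric infinitely divisible variable.}
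\end{table}

Mergny and Potters \cite{MP} connected the two theories by the $c$-convolution $\oplus_c$, obtained from the rank one HCIZ integral in the regime $N\beta/2\to c$; see also Benaych-Georges, Cuenca and Gorin \cite{BCG}. It is defined by $\M(\mu\oplus_c\nu)=\M\mu*\M\nu$, where $\M$ is the Markov-Krein transform (MKT). Mergny \cite{M} has since proved that it preserves probability measures. We call $\mu$ \emph{$c$-infinitely divisible} if for every integer $T\geq 1$ it is the $T$-fold $c$-convolution of a probability measure.

The $c$-gamma distributions of \cite{MP}, whose MKTs are gamma distributions, have this property. However, the squared Gaussian that they contain is the square of the $2c$-Gaussian. Section 5.3 of \cite{MP} asks whether positive measures can be constructed from the square of the $c$-Gaussian instead. This is a question about convolution roots, so the positivity of $\oplus_c$ does not settle it.

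In this note we answer the question and find the limits of the answer. Throughout, $0<c<\infty$ is fixed, $N$ is a standard normal variable, and $\Gamma_k$ is a gamma variable of shape $k$ and scale one; they are independent when they appear together. We normalize the $c$-Gaussian variable $X$ so that its MKT is the law of $N$. The unit variance version of \cite{MP} is $X/\sqrt{c+1}$.

\begin{theorem}\label{th:square}
For every $\tau>0$ there is a probability measure $\chi_\tau$ on $\R_+$ whose MKT is the law of $\Gamma_{c\tau}+2\Gamma_{\tau/2}$. These measures form a $\oplus_c$-semigroup, and $\chi_1$ is the law of $X^2$. After dilation by $1/(c+1)$, $\chi_\tau$ tends to the law of $2\Gamma_{\tau/2}$ as $c\to0$ and to the Mar\v{c}enko-Pastur (free Poisson) distribution of rate $\tau$ as $c\to\infty$.
\end{theorem}

\begin{theorem}\label{th:shift}
For real $h$, the law of $(X+h)^2$ is $c$-infinitely divisible if and only if
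\[
h^2\le h_c^2:=\min_{0\le y<c}\frac{1+c\,2^{c+1}e^{-y}}{c-y}\,.
\]
\end{theorem}

Our main result concerns higher powers, for which we have no closed formula. Write $\mu^{[r]}$ for the image of $\mu$ under $y\mapsto|y|^r$. Let the \emph{$c$-Thorin class} $\T$ be the set of distributions on $\R_+$, with finite logarithmic moment, whose MKT is a generalized gamma convolution (GGC). Its members are $c$-infinitely divisible.

\begin{theorem}\label{th:power}
If $\mu\in\T$ and $r\ge1$, then $\mu^{[r]}\in\T$. For $r>0$, the law of $|X|^r$ is $c$-infinitely divisible if and only if $r\ge2$, and the $r$-th power of a $c$-gamma distribution is so if and only if $r\ge1$.
\end{theorem}

The class $\T$ cannot be replaced by all $c$-infinitely divisible distributions on $\R_+$. Nor is Theorem~\ref{th:square} an instance of a general fact on symmetric distributions, as it is in the free case.

\begin{theorem}\label{th:poisson}
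Let $\lambda>0$ be small enough, depending on $c$. The $c$-Poisson distribution of rate $\lambda$ and its symmetric version with jumps $\pm1$ are $c$-infinitely divisible, but their squares are not.
\end{theorem}

In terms of a Dirichlet process $P$ on $\R_+$, the first part of Theorem~\ref{th:power} says that if $\int y\,dP$ is a GGC, then so is $\int y^r\,dP$. At $c=0$, where $P$ is a random Dirac mass, this is the power conjecture of Bondesson \cite{B15}, for which proofs have recently been proposed by Sj\"odin \cite{Sj} and by Wang and Yin \cite{WY}. That statement concerns $(\int y\,dP)^r$, which is a different variable when $c>0$, and we do not use it. On the free side, Hasebe \cite{H} proved the free infinite divisibility of the powers $r\ge1$ of Mar\v{c}enko-Pastur distributions.

The outline of our proof is that of \cite{WY}. Taking powers is the flow of the vector field $y\log y$; one builds a corresponding evolution of positive Thorin measures and identifies it through a transport equation. The new difficulty is that the flow acts on $\mu$, while positivity is required of the Thorin measure of $\M\mu$, so the evolution is no longer a transport of the law of the GGC variable. We express the first variation through the Wronskian of the generalized Stieltjes transform with a second contour integral of the same integrand. Its sign then follows from a log-convexity property of that integral (Section~\ref{sec:mono}).

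Section~\ref{sec:review} collects the tools. Section~\ref{sec:square} treats centered and shifted squares. Section~\ref{sec:power} proves Theorem~\ref{th:power}, and Section~\ref{sec:poisson}, which relies only on Section~\ref{sec:review}, proves Theorem~\ref{th:poisson}.

\section{Review of the $c$-convolution and first consequences}\label{sec:review}

\subsection{The Markov-Krein transform}

Let $\mathcal P$ be the set of probability measures on $\R$ with $\int\log(1+|x|)\,d\mu<\infty$. For $\mu\in\mathcal P$, let $P$ be a Dirichlet process with parameter measure $c\mu$. Then $\M\mu$ is the law of $Y=\int x\,P(dx)$. The map $\M$ is injective, commutes with affine maps, and satisfies \cite{Ke,LR}
\begin{equation}\label{MK}
\E(z-Y)^{-c}=\exp\Big\{-c\int\log(z-x)\,\mu(dx)\Big\}\qquad(\operatorname{Im}z\neq0).
\end{equation}
For $\mu$ on $\R_+$ and $x>0$, this reads
\begin{equation}\label{MKplus}
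\frac1{\Gamma(c)}\int_0^\infty e^{-xs}s^{c-1}\,\E e^{-sY}ds=\E(x+Y)^{-c}=\exp\Big\{-c\int\log(x+y)\,\mu(dy)\Big\}.
\end{equation}
By \cite[Theorem 1.4]{M}, for all $\mu,\nu\in\mathcal P$ there is a unique $\mu\oplus_c\nu\in\mathcal P$ with MKT $\M\mu*\M\nu$.

The stick-breaking construction \cite{Se} gives $Y=BZ+(1-B)Y'$, where $B\sim\mathrm{Beta}(1,c)$, $Z\sim\mu$ and $Y'\sim\M\mu$ are independent. Hence $\mu$ is carried by $\R_+$ if and only if $\M\mu$ is. This decomposition and Jensen's inequality also give
\begin{equation}\label{tails}
\mu(|x|>4y)\le2^{c+1}\,\mathbb P(|Y|>y),\qquad \E F(Y)\le\int F\,d\mu\quad(F\ge0\text{ convex}).
\end{equation}
In particular, $\mu$ has moments of all orders, an exponential moment, or Gaussian tails if and only if $\M\mu$ does.

\subsection{$c$-cumulants and a test of divisibility}

Suppose $\mu$ has moments $m_n$ of all orders, and let $(c)_n$ be the rising factorial. The $c$-cumulants $\kappa_n$ of \cite{MP} are determined by the identities of formal series
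\begin{equation}\label{cum}
\sum_{n\ge0}\frac{(c)_n\,\E Y^n}{n!}z^n=\exp\Big\{c\sum_{n\ge1}\frac{m_n}{n}z^n\Big\},\qquad
\log\E e^{zY}=\sum_{n\ge1}\frac{\kappa_n}{n\,(c+1)_{n-1}}z^n .
\end{equation}
They are additive under $\oplus_c$. The difference $\kappa_n-m_n$ is a polynomial without constant or linear terms, whether written in the moments or in the cumulants. These relations tend to the classical and free ones as $c\to0$ and $c\to\infty$ \cite[Section 8]{BCG}. The usual compound Poisson argument now takes the following form.

\begin{lemma}\label{lem:test}
(a) Let $\mu$ be $c$-infinitely divisible with moments of all orders. If $p(x)=\sum_{n\geq1} p_nx^n$ is a polynomial which is non-negative on $\R$, then $\sum p_n\kappa_n(\mu)\ge0$.

(b) Let $\rho$ be a positive measure on $\R\setminus\{0\}$ with $\int|x|e^{\epsilon|x|}d\rho<\infty$ for some $\epsilon>0$. There is a unique distribution $\pi_\rho$ with $\kappa_n=\int x^nd\rho$ for all $n\ge1$. It is $c$-infinitely divisible, and it is carried by $\R_+$ if $\rho$ is.
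\end{lemma}

\begin{proof}
(a) Let $\mu_T$ be a $T$-th root. Its MKT is a convolution factor of $\M\mu$, so it has all moments, and so does $\mu_T$. Since $\kappa_n(\mu_T)=\kappa_n(\mu)/T$, we have $Tm_n(\mu_T)\to\kappa_n(\mu)$. Thus $\sum p_n\kappa_n(\mu)=\lim T\int p\,d\mu_T\ge0$.

(b) Let $\rho_T$ be restrictions of $\rho$, of mass at most $T$, which increase to $\rho$. Put $\nu_T=(1-|\rho_T|/T)\delta_0+\rho_T/T$. The probability measure $\nu_T^{\oplus_cT}$ has cumulants $T\kappa_n(\nu_T)\to\int x^nd\rho$. Its moments therefore converge, and any weak limit point $\pi_\rho$ has the required cumulants and support. The second series in \eqref{cum} has a positive radius of convergence, so these cumulants determine the MKT. This gives uniqueness, and also $\pi_\rho=(\pi_{\rho/T})^{\oplus_cT}$.
\end{proof}

\subsection{Generalized gamma convolutions}

A variable $Y\ge0$ is a GGC if
\begin{equation}\label{GGC}
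\E e^{-sY}=\exp\Big\{-bs-\int_{(0,\infty)}\log(1+s/t)\,U(dt)\Big\}
\end{equation}
with $b\ge0$ and a positive measure $U$, the \emph{Thorin measure}, for which the integral is finite. This class is closed under convolution roots, under weak limits \cite[Theorem 3.1.5]{B92}, and under products of independent variables \cite[Theorem 1]{B15}. The last fact has the following consequence; compare \cite[Proposition 1.5]{JRY}.

\begin{lemma}\label{lem:ggc}
Every GGC is the MKT of a distribution on $\R_+$. Consequently every member of $\T$ is $c$-infinitely divisible.
\end{lemma}

\begin{proof}
If $Y$ is a GGC, so is $\Gamma_cY$ with independent factors. Its Laplace transform $\E(1+sY)^{-c}$ thus has the form \eqref{GGC}. Since $-s\frac{d}{ds}\log\E(1+sY)^{-c}\le c$, it has $b=0$ and $|U|\le c$. Let $c\mu$ be the image of $U$ under $t\mapsto1/t$, plus $(c-|U|)\delta_0$. Then $\mu\in\mathcal P$ and \eqref{MKplus} holds, so $Y\sim\M\mu$ by uniqueness of Laplace transforms. The second claim follows by applying the first to convolution roots.
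\end{proof}

\section{The square of the $c$-Gaussian}\label{sec:square}

\subsection{Markov-Krein transform of a shifted square}

The next identity can be read from the tridiagonal model \cite{NTT}, or from the Gaussian-gamma law of the Dirichlet mean and variance \cite{DF}. We give a direct proof.

\begin{lemma}\label{lem:sq}
The MKT of the law of $(X+h)^2$ is the law of $(N+h)^2+\Gamma_c$.
\end{lemma}

\begin{proof}
Let $W$ be distributed as this MKT. We compute with formal series in $u^{-2c}\,\C[h][[u^{-1}]]$, taking expectations term by term. Write the first identity of \eqref{cum} for the law of $X+h$ at $z=\ii/u$ and at $z=-\ii/u$, and multiply. With $A,A'$ independent copies of $N+h$, we obtain
\[
\E(u^2+W)^{-c}=\E\big[(u-\ii A)(u+\ii A')\big]^{-c}
=\E\Big[\Big(u+\ii\tfrac{A'-A}{2}\Big)^2+\Big(\tfrac{A+A'}2\Big)^2\Big]^{-c}.
\]
The variables $(A'-A)/2$ and $(A+A')/2-h$ are independent centered Gaussians of variance $1/2$. With $\Delta=\partial_u^2+\partial_h^2$, the last expression is therefore
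\[
e^{-\partial_u^2/4+\partial_h^2/4}(u^2+h^2)^{-c}=e^{\partial_h^2/2}\,e^{-\Delta/4}(u^2+h^2)^{-c}.
\]
Since $\Delta(u^2+h^2)^{-k}=4k^2(u^2+h^2)^{-k-1}$, we have
\[
e^{-\Delta/4}(u^2+h^2)^{-c}=\sum_{n\ge0}\frac{(-1)^n(c)_n^2}{n!}(u^2+h^2)^{-c-n}=\E(u^2+h^2+\Gamma_c)^{-c}.
\]
The operator $e^{\partial_h^2/2}$ replaces $h$ by $h+N$ and averages. So $W$ has the moments of $(N+h)^2+\Gamma_c$, and these determine the law.
\end{proof}

\subsection{A second gamma to Mar\v{c}enko-Pastur crossover}

\begin{proof}[Proof of Theorem~\ref{th:square}]
The variable $\Gamma_{c\tau}+2\Gamma_{\tau/2}$ is a GGC, so $\chi_\tau$ exists by Lemma~\ref{lem:ggc}. The semigroup property is clear, and Lemma~\ref{lem:sq} identifies $\chi_1$. By \eqref{cum}, the dilated measure has $c$-cumulants
\[
\tau\,(c+1)_{n-1}\,(c+2^{n-1})\,(c+1)^{-n}.
\]
These tend to $\tau2^{n-1}(n-1)!$ as $c\to0$ and to $\tau$ as $c\to\infty$. They are the classical and free cumulants of the two announced limits, both of which are determined by their moments.
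\end{proof}

Differentiating \eqref{MKplus} gives the Stieltjes transform explicitly, for $x>0$:
\begin{equation}
\boxed{\;\int\frac{\chi_\tau(dy)}{x+y}=\frac{\int_0^\infty e^{-xs}s^{c}(1+s)^{-c\tau}(1+2s)^{-\tau/2}\,ds}{c\int_0^\infty e^{-xs}s^{c-1}(1+s)^{-c\tau}(1+2s)^{-\tau/2}\,ds}\;}
\end{equation}

\subsection{The critical shift}

\begin{proof}[Proof of Theorem~\ref{th:shift}]
By Lemma~\ref{lem:sq}, $\log\E e^{zW}=-c\log(1-z)-\frac12\log(1-2z)+\frac{h^2z}{1-2z}$. Hence $(X+h)^2$ has $c$-cumulants
\[
\kappa_n=(c+1)_{n-1}\big(c+2^{n-1}(1+nh^2)\big).
\]
Let $g(y)=y^ce^{-y}/\Gamma(c+1)$ on $\R_+$. We have $\int y^{n-1}g\,dy=(c+1)_{n-1}$ and $\int y^{n-1}(y-c)g\,dy=n(c+1)_{n-1}$. Using $g(2y)=2^ce^{-y}g(y)$, we find $\kappa_n=\int_0^\infty x^n\rho(dx)$ for the signed measure
\begin{equation}\label{rho}
\boxed{\;x\,\rho(dx)=\tfrac12\,g(x/2)\,\Big[1+c\,2^{c+1}e^{-x/2}-h^2\big(c-\tfrac x2\big)\Big]\,dx\;}
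\end{equation}
This measure is positive exactly when $h^2\le h_c^2$. In that case $(X+h)^2$ has law $\pi_\rho$, by Lemma~\ref{lem:test}(b).

Conversely, suppose the law is $c$-infinitely divisible. Lemma~\ref{lem:test}(a) gives $\int p(x)^2x^2\rho(dx)\ge0$ for every real polynomial $p$. The finite measure $x^2|\rho|$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating indicator functions gives $\rho\ge0$.
\end{proof}

\paragraph{Remark:} For $c\le1$ the minimum is attained at $y=0$, so $h_c^2=1/c+2^{c+1}$, which diverges as $c\to0$. As $c\to\infty$,
\[
h_c^2\sim\frac1{(1-\log2)\,c}\,.
\]
Indeed, the ratio to be minimized exceeds $2$ for $y\le c\log2$ and exceeds $1/((1-\log2)c)$ otherwise, and $y=c\log2+2\log c$ attains this order. The threshold thus joins the two opposite behaviors in Table~\ref{tab}. Note that the MKT is classically infinitely divisible for every $h$. Beyond $h_c$, what fails is the positivity of the inverse transforms of its roots.

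\section{Powers in the $c$-Thorin class}\label{sec:power}

\subsection{Definitions and notations}

We first enlarge the set of GGCs to a locally compact cone. Let $\mathcal K$ be the set of finite positive measures $\eta$ on $[0,\infty]$, with the weak topology. For $s\in\C\setminus(-\infty,0]$ put
\begin{equation}
L_\eta(s)=\int\frac{s(1+t)}{s+t}\,\eta(dt),\qquad \ell_\eta(s)=-\int_1^sL_\eta(u)\frac{du}u,\qquad\psi_\eta(s)=s^{c-1}e^{\ell_\eta(s)},
\end{equation}
where the kernel equals $s$ at $t=\infty$. A law on $\R_+$ is a GGC if and only if its Laplace transform is proportional to some $e^{\ell_\eta}$. In that case $b=\eta(\{\infty\})$, $U=(1+t)\eta$ on $(0,\infty)$, and $L_\eta(0+)=\eta(\{0\})=0$.

Fix $s_0>0$ and $0<\delta<\min(1,c)$, and consider the compact convex set
\[
\mathcal N=\{\eta\in\mathcal K:\ L_\eta(s_0)\le c-\delta\}.
\]
Any given GGC lies in the interior of $\mathcal N$ relative to $\mathcal K$ when $s_0$ is small. For $\operatorname{Re}s>0$ we have $|s/(s+t)|\le\min(1,|s|/t)\le(s_0+|s|)/(s_0+t)$, so
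\begin{equation}\label{Lbound}
|L_\eta(s)|\le(c-\delta)(1+|s|/s_0)\qquad(\eta\in\mathcal N).
\end{equation}
Thus $\psi_\eta(s)\le Cs^{\delta-1}$ on $(0,1]$ and $\psi_\eta(s)\le s^{c-1}$ on $[1,\infty)$, uniformly on $\mathcal N$. The function $f_\eta(x)=\int_0^\infty e^{-xs}\psi_\eta(s)\,ds$ and its derivative are therefore finite for $x>0$ and continuous in $\eta$.

For each $\eta\in\mathcal N$ there is a unique probability measure $\mu_\eta$ on $[0,\infty]$ such that
\begin{equation}\label{mueta}
-\frac{f_\eta'(x)}{f_\eta(x)}=c\int\frac{\mu_\eta(dy)}{x+y}\qquad(x>0),
\end{equation}
and it depends continuously on $\eta$. Indeed, when $\eta$ corresponds to a GGC, $\mu_\eta$ is its inverse MKT, by Lemma~\ref{lem:ggc} and \eqref{MKplus}. Such $\eta$ include those with finite support in $(0,\infty)$, so they are dense in $\mathcal N$. The claim follows because the probability measures on $[0,\infty]$ form a compact set and are determined by the right side of \eqref{mueta}.

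\subsection{The infinitesimal power}

Define, omitting the index $\eta$ when convenient,
\begin{equation}\label{Ddef}
R(s,y)=\int_0^sye^{-y(s-u)}\frac{\psi(u)}{\psi(s)}\,du,\qquad
D_\eta(s)=c\int_{(0,\infty)}\Big(\frac y{1+y}-R(s,y)\Big)\log y\;\mu_\eta(dy).
\end{equation}
Up to a constant, $D_\eta$ will be the variation of $\ell_\eta$ when $\mu_\eta$ moves with velocity $y\log y$.

\begin{lemma}\label{lem:D}
On $\mathcal N\times\{|\arg s|<\pi/4\}$, the function $D_\eta(s)$ is jointly continuous, analytic in $s$, and bounded by $Ce^{C|s|}(1+|\log|s||)$. For $x$ large enough, depending only on $\mathcal N$,
\begin{equation}\label{DLap}
\int_0^\infty e^{-xs}\psi_\eta(s)D_\eta(s)\,ds=c\,f_\eta(x)\int_{(0,\infty)} y\log y\,\Big(\frac1{1+y}-\frac1{x+y}\Big)\mu_\eta(dy).
\end{equation}
\end{lemma}

\begin{proof}
For $0<v\le1$ let $g(v)=\psi(sv)/\psi(s)$, so that $g(1)=1$ and $vg'/g=c-1-L(sv)$. By \eqref{Lbound},
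\[
|g(v)|\le e^{C|s|}v^{\delta-1},\qquad|g(v)-1|\le Ce^{C|s|}(1-v)v^{\delta-1}.
\]
Insert these in $R=ys\int_0^1e^{-ys(1-v)}g(v)\,dv$, using the first bound for $|ys|\le1$ and the second for $|ys|\geq1$. This gives
\[
\Big|R(s,y)-\frac{ys}{1+ys}\Big|\le Ce^{C|s|}\min\big(|ys|,|ys|^{-1}\big).
\]
So the integrand defining $D_\eta$ satisfies the stated bound. It also tends to zero as $y\to0$ and $y\to\infty$, uniformly in $\eta$ and locally uniformly in $s$. Extended by zero to $y\in\{0,\infty\}$, it is jointly continuous in $(\eta,s,y)$, which proves the first assertions. The Laplace transform of $\psi R(\cdot,y)$ is $yf(x)/(x+y)$, and Fubini's theorem gives \eqref{DLap}.
\end{proof}

\subsection{Analytic continuation for finite gamma convolutions}\label{sec:cont}

In this subsection and the next, $\eta$ has finite support and no atom at $0$. Up to an irrelevant constant factor in $\psi$,
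\[
\psi(s)=s^{c-1}e^{-bs}\prod_{i=1}^n(1+s/t_i)^{-k_i},\qquad L(s)=bs+\sum_{i=1}^n\frac{k_is}{s+t_i},
\]
with $n\geq0$, $b\ge0$, $k_i>0$ and $0<t_1<\dots<t_n<t_{n+1}:=\infty$. By \eqref{tails}, the measure $\mu=\mu_\eta$ on $\R_+$ has an exponential moment. Put
\[
a(t)=c\int\frac y{t+y}\,\mu(dy).
\]
This function is non-increasing, lies in $[0,c]$, and is $O(1/t)$ at infinity. Equation \eqref{mueta} becomes
\begin{equation}\label{ode}
tf'(t)+(c-a(t))f(t)=0.
\end{equation}

Since $L\psi=c\psi-(s\psi)'$, the Laplace transform of $L\psi$ is $cf+xf'=af$. This is also the Laplace transform of $c\,\psi\int R\,d\mu$. Hence
\[
c\int R(s,y)\,\mu(dy)=L(s),\qquad\int_0^\infty e^{-tu}\big(L(u)-a(t)\big)\psi(u)\,du=0 .
\]
Let $E(s,t)=c\int R(s,y)(t+y)^{-1}\mu(dy)$. From $\partial_s(\psi R)=y\psi-y\psi R$ we get $(\partial_s-t)(\psi E)=(a(t)-L)\psi$, and $\psi E$ vanishes at $s=0$. Therefore
\begin{equation}\label{E}
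E(s,t)=-\int_0^se^{-t(u-s)}\big(L(u)-a(t)\big)\frac{\psi(u)}{\psi(s)}\,du
=\int_s^\infty e^{-t(u-s)}\big(L(u)-a(t)\big)\frac{\psi(u)}{\psi(s)}\,du .
\end{equation}
Writing $-\log y=\int_0^\infty\big(\frac1{t+y}-\frac1{t+1}\big)dt$ in \eqref{Ddef}, we obtain, for $s>0$ and a real constant $C_0$,
\begin{equation}\label{Dt}
D(s)=C_0+\int_0^\infty\Big(E(s,t)-\frac{L(s)}{1+t}\Big)dt .
\end{equation}

\begin{lemma}\label{lem:growth}
$D$ extends analytically to $\C\setminus(-\infty,-t_1]$, with continuous boundary values on both sides of the cut away from the points $-t_i$. The upper boundary values are given by \eqref{E} and \eqref{Dt}. Near $-t_i$ we have $D(s)=O(|s+t_i|^{-3/2})$. At infinity, $D(s)=O(\log|s|)$ if $b=0$ and $D(s)=O(|s|)$ if $b>0$.
\end{lemma}

\begin{proof}
In a small disc around $s=0$, $R$ is analytic and $|R|\le Cye^{y|s|}$, so $D$ is analytic near $0$.

Now let $\operatorname{Im}s\ge0$, with $s\ne0,-t_i$. Both formulas \eqref{E} extend to such $s$, the second along the ray $u=s+\xi e^{\ii\pi/4}$, $\xi\ge0$. On this ray $|u+t_*|\asymp|s+t_*|+\xi$ for every real $t_*$. Integration by parts along the ray gives
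\begin{equation}\label{ibp}
E(s,t)=\frac{L(s)-a(t)}t+\frac1t\int_s^\infty e^{-t(u-s)}Q(u)\frac{\psi(u)}{\psi(s)}\,du,\qquad Q=L'+(L-a(t))\frac{\psi'}\psi .
\end{equation}
Denote the integrand of \eqref{Dt} by $I(s,t)$.

\emph{Bounded $s$, away from $0$.} Let $\epsilon=\min(1,\min_i|s+t_i|)$. On the ray, the quantities $|\psi(u)/\psi(s)|$, $\epsilon|L(u)-a(t)|$ and $\epsilon^2|Q(u)|$ are at most $C(1+\xi)^C$. For $t\ge1$, \eqref{E} and \eqref{ibp} give
\[
|I|\le C\min\big((t\epsilon)^{-1},(t\epsilon)^{-2}\big)\le C(t\epsilon)^{-3/2}.
\]
For $t\le1$, use the first formula of \eqref{E} along the polygonal path $0\to s+e^{\ii\pi/4}\to s$; it gives $|I|\le C/\epsilon$. So \eqref{Dt} converges locally uniformly and is $O(\epsilon^{-3/2})$. It is real on $(-t_1,0)$ and on $(0,\infty)$, and Schwarz reflection completes the continuation.

\emph{Large $s$, $b>0$.} On the ray, $|\psi(u)/\psi(s)|\le C(1+\xi/|s|)^Ce^{-b\xi/\sqrt2}$, while $L-a$ and $Q$ are $O(|s|+\xi)$. Hence $|I|\le C|s|\min(1,t^{-2})$.

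\emph{Large $s$, $b=0$.} Now $L$ is bounded, $Q=O(1/|s|)$ on the ray, and $|\psi(u)|\asymp|u|^{\gamma-1}$ at infinity, with $\gamma=c-\sum k_i$. For $t\ge1/|s|$, \eqref{ibp} gives $|I|\le C/(t(1+t))+C/(t^2|s|)$, whose integral is $O(\log|s|)$. For $t\le1/|s|$ we have $|E|\le C|s|\log|s|$. If $\gamma<0$, this follows from the ray formula. If $\gamma\ge0$, it follows from the first formula of \eqref{E}, taken along $[0,|s|]$ and then along a circular arc to $s$, where $|e^{-t(u-s)}|\le e^2$.
\end{proof}

\subsection{Monotonicity along the cut}\label{sec:mono}

The imaginary part of $\ell_\eta(-w+\ii0)$ is $-\pi U((0,w))$. The next lemma therefore says that the flow creates only positive Thorin mass between the existing atoms. It is the main step of the proof.

\begin{lemma}\label{lem:mono}
The function $J(w)=\frac1\pi\operatorname{Im}D(-w+\ii0)$ is non-increasing on each interval $(t_j,t_{j+1})$, $1\le j\le n$.
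\end{lemma}

\begin{proof}
Put $\alpha=k_1+\dots+k_j$ and $Z=b+\sum_{i>j}\Gamma_{k_i}/t_i$. With principal branches, define
\[
\Psi(v)=v^{c-1}\prod_{i\le j}(v-t_i)^{-k_i}\;e^{bv}\prod_{i>j}(1-v/t_i)^{-k_i}.
\]
This function is analytic off $(-\infty,t_j]\cup[t_{j+1},\infty)$ and positive on $(t_j,t_{j+1})$. In each open half-plane it is a constant multiple of $\psi(-v)$, so $(v\Psi)'=(c-L(-v))\Psi$. For $\operatorname{Re}v<t_{j+1}$, the product of its last two factors is $\E e^{vZ}$.

Fix $w'\in(t_j,t_{j+1})$ and consider $w\in(w',t_{j+1})$. Let $\mathcal C_0$ be the counterclockwise circle of diameter $[0,w']$, starting and ending at $0$. Let $\mathcal C_\infty$ be the Hankel contour which comes from $-\infty$ to $0$ below the real axis, follows $\mathcal C_0$, and returns above the axis. Set
\[
q(t)=\frac1{2\pi\ii}\int_{\mathcal C}e^{tv}\Psi(v)\,dv\quad(t\ge0),\qquad
\mathcal C=\begin{cases}\mathcal C_0&\text{if }\alpha\le c,\\ \mathcal C_\infty&\text{if }\alpha>c.\end{cases}
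\]
The integral converges absolutely, and $q,q'$ are $O(e^{w't})$ at infinity.

\emph{Step 1: a Wronskian formula.} The substitution $u=-v$ in \eqref{E} gives
\[
E(-w+\ii0,t)=\frac{e^{-tw}}{\Psi(w)}\int_0^we^{tv}\big(L(-v)-a(t)\big)\Psi(v)\,dv,
\]
along a path in the lower half-plane. Subtracting the complex conjugate closes this path into a loop equivalent to $\mathcal C_0$. We write $(L(-v)-a)\Psi=(c-a)\Psi-(v\Psi)'$ and integrate by parts. When $\mathcal C=\mathcal C_0$, this yields
\begin{equation}\label{J}
\boxed{\;J(w)=\frac1{\Psi(w)}\int_0^\infty e^{-tw}\Big(tq'(t)+(c-a(t))\,q(t)\Big)dt\;}
\end{equation}
The two rays of $\mathcal C_\infty$ add to $q$ a constant multiple of $f$. By \eqref{ode} this does not change the right side, so \eqref{J} holds for both contours.

\emph{Step 2: positivity.} By \eqref{MK} with parameter $\alpha$, we have $\prod_{i\le j}(v-t_i)^{-k_i}=\E(v-T)^{-\alpha}$ for a random $T\in[t_1,t_j]$, which we take independent of $Z$. Hence
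\[
q(t)=\E\,q_T(t+Z),\qquad q_T(x)=\frac1{2\pi\ii}\int_{\mathcal C}e^{xv}v^{c-1}(v-T)^{-\alpha}dv .
\]
On $\mathcal C_0$, expand the exponential and use the loop form of the beta integral. On $\mathcal C_\infty$, move the contour to $|v|>T$, expand in $T/v$ and use Hankel's formula. The results are
\begin{align}
q_T(x)&=\sum_{m\ge0}\frac{\Gamma(c+m)\,T^{c+m-\alpha}}{\Gamma(\alpha)\,\Gamma(c+m+1-\alpha)}\,\frac{x^m}{m!}&&\text{on }\mathcal C_0,\label{loop}\\
q_T(x)&=\sum_{m\ge0}\frac{(\alpha)_m\,T^m}{m!}\,\frac{x^{\alpha-c+m}}{\Gamma(\alpha-c+m+1)}&&\text{on }\mathcal C_\infty.\label{hankel}
\end{align}
All coefficients and all exponents of $x$ are non-negative in \eqref{loop} when $\alpha\le c+1$, and in \eqref{hankel} when $\alpha>c$. This has two consequences.

First, $q$ is a non-zero positive mixture of functions $(t+Z)^p$ with $Z,p\ge0$. Each is non-decreasing and log-convex as a function of $\log t$, and mixtures preserve both properties. So $q>0$ on $(0,\infty)$, and
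\begin{equation}\label{omega}
\omega(t):=\frac{tq'(t)}{q(t)}+c-a(t)\quad\text{is non-negative and non-decreasing.}
\end{equation}

Second, replace one $k_i$ by $k_i+1$ while keeping the same contour. This raises $\alpha$ by at most one, so the relevant series still has non-negative terms, and the new value of $q(0)$ is non-negative. The replacement multiplies $\Psi$ by $1/(v-t_i)$ if $i\le j$, and by $-t_i/(v-t_i)$ if $i>j$. Therefore
\begin{equation}\label{signs}
\frac1{w-t_i}\cdot\frac1{2\pi\ii}\int_{\mathcal C}\frac{\Psi(v)}{v-t_i}\,dv\ge0\qquad(1\le i\le n).
\end{equation}

\emph{Step 3: the sign of $J'$.} Let
\[
\sigma(v)=-\frac{\Psi'(v)}{\Psi(v)}=\sum_i\frac{k_i}{v-t_i}-\frac{c-1}v-b .
\]
Differentiating \eqref{J} gives
\[
-\Psi(w)J'(w)=\int_0^\infty(t-\sigma(w))\,e^{-tw}q(t)\,\omega(t)\,dt .
\]
If $\sigma(w)\le0$, this is non-negative. Otherwise, \eqref{omega} shows that it is at least $\omega(\sigma(w))\,S$, where
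\[
S=\int_0^\infty(t-\sigma(w))e^{-tw}q(t)\,dt=\frac1{2\pi\ii}\int_{\mathcal C}\Big(\frac1{(w-v)^2}-\frac{\sigma(w)}{w-v}\Big)\Psi(v)\,dv .
\]
Integrate the first term by parts, using the primitive $v/(w(w-v))$. The boundary terms vanish at $0$ because $c>0$, and at $-\infty$, when present, because $\alpha>c$. We obtain
\[
wS=\frac1{2\pi\ii}\int_{\mathcal C}\frac{v\sigma(v)-w\sigma(w)}{w-v}\,\Psi(v)\,dv
=b\,q(0)+\sum_{i=1}^n\frac{k_it_i}{w-t_i}\cdot\frac1{2\pi\ii}\int_{\mathcal C}\frac{\Psi(v)}{v-t_i}\,dv .
\]
This is non-negative by \eqref{signs}. Hence $J'(w)\le0$, and $w'$ was arbitrary.
\end{proof}

\subsection{Tangency to the cone}

We work in the real Hilbert space $L^2[1,2]$ and put $V_\eta=D_\eta-D_\eta(1)$.

\begin{lemma}\label{lem:tangent}
Let $\zeta\in L^2[1,2]$ satisfy $\langle\zeta,\ell_{\eta'}\rangle\ge0$ for all $\eta'\in\mathcal K$. If $\eta\in\mathcal N$ and $\langle\zeta,\ell_\eta\rangle=0$, then $\langle\zeta,V_\eta\rangle\ge0$.
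\end{lemma}

\begin{proof}
The function
\[
\Theta(t)=-\int_1^2\zeta(s)\log\frac{s+t}{1+t}\,ds
\]
is analytic on the Riemann sphere minus $[-2,-1]$ and vanishes at infinity. For $t\in[0,\infty]$ we have $(1+t)\Theta(t)=\langle\zeta,\ell_{\delta_t}\rangle$. This is non-negative and vanishes on the support of $\eta$. By Cauchy's formula,
\begin{equation}\label{cauchy}
\langle\zeta,V_\eta\rangle=\frac1{2\pi\ii}\oint D_\eta(z)\,\Theta'(-z)\,dz,
\end{equation}
along a contour closely surrounding $[1,2]$. If $\Theta\equiv0$, we are done. Otherwise $(1+t)\Theta$ has finitely many zeros in $[0,\infty]$, so $\eta$ has finite support.

We may assume that $\eta$ has no atom at $0$. Indeed, write $\eta=k_0\delta_0+\tilde\eta$ with $k_0=\eta(\{0\})<c$. The function $\psi_\eta$ is the one attached to $\tilde\eta$ for the parameter $c-k_0$. By \eqref{mueta}, $c\mu_\eta=(c-k_0)\tilde\mu+k_0\delta_\infty$, with $\tilde\mu$ the corresponding measure. So the two functions $D$ coincide, and Lemmas~\ref{lem:growth} and~\ref{lem:mono} hold for every positive parameter.

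At each $t_i$, the non-negative function $\Theta$ has a zero of order at least two. At infinity it is $O(1/t)$, and it is $O(1/t^2)$ if $b>0$. By Lemma~\ref{lem:growth}, we can push the contour in \eqref{cauchy} onto the cut, with no contribution from infinity or from the points $-t_i$. The same bounds show that $J\Theta$ tends to zero at each $t_i$ and at infinity. Thus, by Lemma~\ref{lem:mono},
\[
\langle\zeta,V_\eta\rangle=\sum_{j=1}^n\int_{t_j}^{t_{j+1}}J(w)\,\Theta'(w)\,dw=-\sum_{j=1}^n\int_{t_j}^{t_{j+1}}J'(w)\,\Theta(w)\,dw\ge0 .\qedhere
\]
\end{proof}

\subsection{Integrating the flow}

We now prove the first assertion of Theorem~\ref{th:power}. Let $\mu\in\T$, let $\eta_0$ correspond to $\M\mu$, and choose $\mathcal N$ to be a neighborhood of $\eta_0$. Then $\mu_{\eta_0}=\mu$.

\paragraph{A solution inside the cone:} This is Nagumo's viability argument \cite{Na}. The linear map $\eta\mapsto\ell_\eta\in L^2[1,2]$ is continuous. It is injective, by analytic continuation and uniqueness in the Stieltjes representation. Moreover $-\ell_\eta(s)\ge|\eta|\log s$ on $[1,2]$. It is therefore a homeomorphism of $\mathcal K$ onto a closed convex cone $K$.

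By Lemma~\ref{lem:tangent} and the Hahn-Banach theorem, $V_\eta$ lies in the closure of $K-\R_+\ell_\eta$ for every $\eta\in\mathcal N$. Hence
\[
\epsilon^{-1}\operatorname{dist}(\ell_\eta+\epsilon V_\eta,K)=\operatorname{dist}(V_\eta,K-\epsilon^{-1}\ell_\eta)
\]
decreases to zero as $\epsilon\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal N$.

Starting from $\eta_0$, iterate the step which replaces $\ell_\eta$ by the projection of $\ell_\eta+\epsilon V_\eta$ onto $K$. Each step has length at most $\epsilon\sup_{\mathcal N}\|V\|$, and equals $\epsilon V_\eta+o(\epsilon)$ uniformly. The interpolated paths therefore stay in the image of $\mathcal N$ up to a time $\tau_0>0$ independent of $\epsilon$. By the Arzel\`a-Ascoli theorem, we obtain a continuous path $\eta_\tau\in\mathcal N$ with
\begin{equation}\label{flow}
\ell_{\eta_\tau}(s)=\ell_{\eta_0}(s)+\int_0^\tau V_{\eta_\theta}(s)\,d\theta\qquad(0\le\tau\le\tau_0).
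\end{equation}
By Lemma~\ref{lem:D} both sides are analytic in $s$, so this holds for all $s>0$.

\paragraph{Identification of the solution:} Write $f_\tau,\mu_\tau,D_\tau$ for the objects attached to $\eta_\tau$. By \eqref{flow} and Lemma~\ref{lem:D}, for large $x$,
\[
\partial_\tau\log f_\tau(x)=-D_\tau(1)+c\int_{(0,\infty)} y\log y\,\Big(\frac1{1+y}-\frac1{x+y}\Big)\mu_\tau(dy).
\]
Integrate in $\tau$, differentiate $k\geq1$ times in $x$, and use \eqref{mueta}. For $F(y)=(x+y)^{-k}$ this gives
\begin{equation}\label{transport}
\int F\,d\mu_\tau-\int F\,d\mu=\int_0^\tau\!\!\int_{(0,\infty)}y\log y\;F'(y)\,\mu_\theta(dy)\,d\theta .
\end{equation}
Fix $x$. The identity holds for all polynomials in $z=x/(x+y)\in[0,1]$. Since $y\log y\,\frac{dz}{dy}$ is bounded, it extends to all $C^1$ functions of $z$. In particular it holds for every smooth $F$ which is constant near $0$ and near $\infty$.

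For such an $F$, the functions $F_\theta(y)=F(y^{\exp(\tau-\theta)})$ are of the same type and satisfy $\partial_\theta F_\theta+y\log y\,\partial_yF_\theta=0$. By \eqref{transport}, $\int F_\theta\,d\mu_\theta$ does not depend on $\theta$. Hence $\mu_\tau=\mu^{[e^\tau]}$.

This measure belongs to $\mathcal P$. Comparing \eqref{mueta} with \eqref{MKplus} shows that the Laplace transform of its MKT is proportional to $\exp\ell_{\eta_\tau}$. So $\mu^{[r]}\in\T$ for $1\le r\le e^{\tau_0}$.

\paragraph{All exponents:} The MKT of $\mu^{[r]}$ is the law of $\int y^rP(dy)$. Almost surely this integral is finite for every $r\ge1$, and hence continuous in $r$. Since GGCs are closed under weak limits, the set $\{r\ge1:\mu^{[r]}\in\T\}$ is closed. It contains $1$, and by the above it contains a right neighborhood of each of its points. It is therefore $[1,\infty)$. \qed

\subsection{The critical exponent}

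It remains to prove the two equivalences of Theorem~\ref{th:power}. The law of $X^2$ and the $c$-gamma distributions belong to $\T$, so their powers of exponent at least one are $c$-infinitely divisible.

Let $\mu$ be one of these distributions, let $0<r<1$, and let $Y\sim\M\mu^{[r]}$. Since $\mu$ has an exponential moment, \eqref{tails} gives $\E\exp(\epsilon Y^{1/r})<\infty$ for some $\epsilon>0$. If $\mu^{[r]}$ were $c$-infinitely divisible, $Y$ would be a non-constant, non-negative, infinitely divisible variable. Its L\'evy measure would be non-zero, so $Y$ would dominate a positive multiple of a Poisson variable. For such a variable the expectation above is infinite, a contradiction. As $|X|^r=(X^2)^{r/2}$, the theorem follows. \qed

\section{Squares of $c$-Poisson distributions}\label{sec:poisson}

We prove Theorem~\ref{th:poisson}. For $\theta\in\{1,\frac12\}$, let $\mu=\pi_\rho$ with $\rho=\lambda(\theta\delta_1+(1-\theta)\delta_{-1})$. These are the two distributions in question, and they are $c$-infinitely divisible by Lemma~\ref{lem:test}(b). The obstruction for their squares appears at order $\lambda^2$.

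\paragraph{Moments to second order:} Let $\mathcal B$ be the linear map $z^n\mapsto(c)_nz^n$. Put
\[
A_a(z)=c\sum_{n\ge1}\frac{(az)^n}{n\,(c)_n},\qquad A=\theta A_1+(1-\theta)A_{-1}.
\]
By \eqref{cum}, coefficient by coefficient,
\[
c\sum_{n\ge1}\frac{m_n(\mu)}nz^n=\log\mathcal B[e^{\lambda A}]=\lambda\,\mathcal BA+\frac{\lambda^2}2\big(\mathcal B[A^2]-(\mathcal BA)^2\big)+O(\lambda^3).
\]
The quadratic term is given by
\begin{equation}\label{chu}
\mathcal B[A_aA_b]-\mathcal BA_a\,\mathcal BA_b=-c^2\int_0^1\log\Big(1-\frac{u\,ab\,z^2}{(1-az)(1-bz)}\Big)(1-u)^{c-1}\frac{du}u .
\end{equation}
Indeed, the coefficients of $(az)^k(bz)^l$ on the two sides are $c^2/(kl)$ times the two sides of the Chu-Vandermonde identity
\[
\frac{(c)_{k+l}}{(c)_k(c)_l}-1=\sum_{j\ge1}\binom kj\binom lj\frac{j!}{(c)_j}\,.
\]
Over the denominator $(1-az)(1-bz)$, the argument of the logarithm has numerator $\prod_\pm(1-a(1\pm\sqrt u)z)$ if $a=b=\pm1$, and $1-(1-u)z^2$ if $a=-b=\pm1$. Pairs of equal signs have total weight $\theta^2+(1-\theta)^2=\theta$.

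It follows that the $n$-th moment of the $c$-Poisson distribution is $\lambda+\lambda^2\Phi(x^n)+O(\lambda^3)$, and that of $\mu^{[2]}$ is $\lambda+\lambda^2\tilde\Phi(x^n)+O(\lambda^3)$, where
\begin{align*}
\Phi(p)&=\frac c2\int_0^1\big[p(1+\sqrt u)+p(1-\sqrt u)-2p(1)\big](1-u)^{c-1}\frac{du}u,\\
\tilde\Phi(p)&=\theta\,\Phi\big(p(x^2)\big)+(1-\theta)\,c\int_0^1\big[p(1-u)-p(1)\big](1-u)^{c-1}\frac{du}u .
\end{align*}
The $c$-Poisson distribution has all its $c$-cumulants equal to $\lambda$, and $\kappa_n-m_n$ has no constant or linear terms. Hence
\[
\kappa_n(\mu^{[2]})=\lambda+\lambda^2(\tilde\Phi-\Phi)(x^n)+O(\lambda^3).
\]

\paragraph{Failure of positivity:} Take $p(x)=x^2(x-1)^2g(x)^2$ with $g$ a real polynomial. Since $p(1)=0$,
\[
\sum_np_n\kappa_n(\mu^{[2]})=\lambda^2\int g^2\,d\nu+O(\lambda^3),
\]
where $\nu$ is a finite signed measure on $[0,4]$ independent of $g$ and $\lambda$. On $(1,2)$ its density is
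\[
x^2(x-1)^2\Big(\theta\,\frac{\varphi(\sqrt x)}{2\sqrt x}-\varphi(x)\Big),\qquad \varphi(x)=\frac{c\,\big(1-(x-1)^2\big)^{c-1}}{x-1}.
\]
As $x\downarrow1$,
\[
\frac{\varphi(\sqrt x)}{2\sqrt x\,\varphi(x)}=\frac{1+\sqrt x}{2\sqrt x}\big(1+O((x-1)^2)\big)=1-\frac{x-1}4+O\big((x-1)^2\big).
\]
The density is thus negative just to the right of $1$. By Weierstrass' theorem there is a polynomial $g$ with $\int g^2d\nu<0$. For this $g$ and all small $\lambda$, the inequality of Lemma~\ref{lem:test}(a) fails, so $\mu^{[2]}$ is not $c$-infinitely divisible. \qed

\section{Conclusion and open questions}

For every $0<c<\infty$, the square of the $c$-Gaussian generates a positive semigroup, which is the second interpolation sought in \cite{MP}. Divisibility survives every increase of the exponent and every shift up to $h_c$. It is lost for all smaller positive exponents and all larger shifts. The following questions are not settled here.
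\begin{itemize}
\item We have only treated positive exponents. In the free case all negative powers of $|X|$ are infinitely divisible \cite{H}. Which of them are so at finite $c$?
\item Theorem~\ref{th:power} covers the even powers $X^{2n}$. The odd powers $X^{2n+1}$, $n\geq1$, would require an argument on the whole line.
\item For $r>2$, the positivity of the roots of $|X|^r$ comes from a compactness argument. We do not know a formula like \eqref{rho} for their L\'evy measure.
\end{itemize}

\end{document}
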